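# Weak classifiers determine the minimax error of class prior estimation for positive and unlabelled data with normal classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many positive and unlabelled observations are needed to estimate the class prior when labels are selected completely at random and the dimension $p$ may exceed the sample size $n$. We first consider two normal classes with identity covariance, so that the posterior is logistic. The prior is bounded away from 0 and 1, the label frequency is bounded away from 0, and the mean shift lies in an *arbitrary* bounded set. We prove that the minimax error is of order $\min\{1,1/(\sqrt n\,q)\}$, where $q$ is the largest squared class separation that a linear score learned from order $n$ observations can be guaranteed to achieve. Estimating the prior from the held-out scores of a best learnable linear classifier is therefore rate optimal, even if that classifier is barely better than chance.

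We then consider logistic regression with standard normal features, a bounded intercept and a signal of constant order. Under any constraint on the direction, and up to constant factors in the sample size, the parametric rate is attainable exactly when a score with non-vanishing correlation can be learned. For $s$-sparse coefficients and label frequency at least $c_0$, a small error $\varepsilon$ requires, and is achieved with, order $c_0^{-1}\{\varepsilon^{-2}+s\log(1+(p/\varepsilon)^{2/3}/s)\}$ observations. The lower bounds follow from a general inequality for the Fisher information of mixtures of i.i.d. samples.

**Keywords** Positive unlabelled learning · Class prior estimation · Logistic regression · Weak learning · Minimax rates · Sparsity

**Mathematics Subject Classification** 62H30 · 62J12 · 62C20

## 1 Introduction

In positive and unlabelled (PU) data, some members of the positive class carry a label and all other records are left unmarked. A disease register, for example, names confirmed cases but does not certify that anybody else is healthy. A wildlife survey records sightings but not absences (Ward et al. 2009). Many methods for such data take as an input the class prior $\alpha$, the proportion of positives in the population (Bekker and Davis 2020). Without assumptions this number is not identifiable. Even under the usual non-parametric identifiability condition, its estimators can converge arbitrarily slowly (Blanchard et al. 2010).

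Two approaches are relevant here. In the first, a classifier is trained on one part of the sample and $\alpha$ is read from its scores on the other part (Elkan and Noto 2008; Jain et al. 2016; Ivanov 2019; Garg et al. 2021). The justification requires a good classifier, one that recovers the posterior or isolates an almost purely positive region. In the second, a logistic model is fitted jointly with the label frequency. Łazęcka et al. (2021) computed the bias of the Elkan–Noto estimator for overlapping classes, proved identifiability under the logistic model and gave an algorithm for the joint fit. They reported that estimation deteriorates when the features are weakly informative, and they left open the case $p>n$. Consistency results for the joint fit concern a fixed dimension (Furmańczyk et al. 2022), and the sparse PU regression of Song and Raskutti (2020) takes the prior as known.

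This leaves a basic question: how much must be learned about the classifier before the prior can be estimated? We answer it for two Gaussian logistic models, specified in Sect. 2.

1. For normal classes with identity covariance and any bounded set of admissible mean shifts, we characterise the minimax error up to constants in the error and in the sample size (Theorem 2). It equals the error of the one-dimensional problem obtained by projecting on the best learnable linear score. Neither the joint likelihood nor any other procedure has a better rate.
2. For logistic regression with standard normal features, a signal of constant order and any set of directions, we show that the parametric rate is equivalent to weak learnability, and also to a packing condition (Theorem 3).
3. For sparse vectors we find the sample complexity in both models up to constants, for every sparsity and dimension (Theorem 4).

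Once the right estimators are identified, the main difficulty lies in the lower bounds. They compare two mixtures over a high-dimensional direction, and the data reveal much about this direction under both. The usual moment-matching method (e.g. Cai and Low 2011) relies on product structure, which an arbitrary parameter set does not have. We replace it by an inequality valid for every mixture of i.i.d. samples (Theorem 1).

The closest earlier results are as follows. Gadat et al. (2020) found the rate for the weight of a two-component contamination mixture in fixed dimension, up to logarithms. It is inversely proportional to $\sqrt n$ times the squared separation. Theorem 2 identifies what replaces the separation in high dimension. Weinberger and Bresler (2021) estimated the weight of a symmetric normal mixture given a possibly mismatched mean vector. Hirose et al. (2026) gave moment estimators of mixture proportions under conditional independence. Functionals of a regression vector are known to be estimable when the vector itself is not (Dicker 2014; Kong and Valiant 2018; Chen et al. 2024). Characterisations valid for a whole family of parameter sets are classical for linear functionals on convex sets (Donoho and Liu 1991). We know of none for the class prior.

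Section 2 describes the models and Sect. 3 proves the information inequality. Section 4 estimates the prior from a given score. Section 5 treats arbitrary constraints, Sect. 6 treats sparsity and Sect. 7 concludes.

## 2 Notation and assumptions

Let $X\in R^p$ be the features, $Y\in\{0,1\}$ the hidden class and $S\le Y$ the label indicator. We observe $n$ independent copies of $(X,S)$. Labels are selected completely at random, that is, $P(S=1|Y=1,X)=c$. We write $\alpha=P(Y=1)$. Let $X^+$ have the law of $X$ given $Y=1$, which is also its law given $S=1$. The *mean shift* is
$$\delta=\mathbb EX^+-\mathbb EX=(1-\alpha)\{\mathbb E(X|Y=1)-\mathbb E(X|Y=0)\}.$$

We fix $B\ge4$. The letters $C,\kappa$ denote positive constants that depend only on $B$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We write $\sigma$ for the logistic function, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal law is $\gamma$, and $G$ and $Z$ are a standard normal vector and variable.

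- **Model NC (normal classes).** Here $X|Y=y\sim N(\mu-(1-y)\beta,I)$ with unknown $\mu,\beta$. We assume $\alpha\in[1/B,1-1/B]$, $c\in[1/B,1]$ and $\delta=(1-\alpha)\beta\in\Delta$. The set $\Delta$ is any non-empty subset of $\{|\delta|\le B\}$. The posterior is logistic with slope $\beta$. The first simulation model of Łazęcka et al. (2021) has this form.
- **Model NF (normal features).** Here $X\sim N(0,I)$ and $P(Y=1|X)=\sigma(b+\rho u^TX)$. We assume $|b|\le B$, $\rho\in[1/B,B]$, $c\in[c_0,1]$ and $u\in U$. The set $U$ is any non-empty set of unit vectors, and $c_0\in(0,1/4]$ may be arbitrarily small.

Some results extend to a non-parametric model containing NC.

- **Model EC (equal covariances).** The constraints on $\alpha,c,\delta$ are those of NC. The classes have the same unknown covariance matrix, and $\mathbb E\{\exp(a^T(X-\mathbb E(X|Y)))\,|\,Y\}\le\exp(B^2|a|^2/2)$ for all $a$.

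Estimators may be randomised. For a given model, the *minimax error* $R_n$ is the infimum of those $\varepsilon$ for which some estimator satisfies $P(|\hat\alpha-\alpha|>\varepsilon)\le1/4$ throughout the model. The *sample complexity* is $n^*(\varepsilon)=\min\{n:R_n\le\varepsilon\}$.

For the upper bounds we divide the data into blocks. Put $c_0=1/B$ in NC and EC, so that $P(S=1)\ge\kappa c_0$ in all three models. The first half of the sample, with labels ignored, supplies copies of $X$. The labelled part of the second half supplies copies of $X^+$. If $nc_0\ge C$, Chebyshev's inequality shows that with probability at least $0.99$ we obtain three independent *blocks*. Each consists of $m$ copies of $X$ and $m$ copies of $X^+$, all independent, where $m\asymp nc_0$ is deterministic. Each upper bound below leaves room for this failure probability.

## 3 Information about the class prior when the direction is unknown

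Let $\theta$ be a random element, and let $D_1,D_2,\ldots$ be i.i.d. given $\theta$. Let $\ell_i=\ell(\theta,D_i)$ be square integrable with $\mathbb E(\ell_i|\theta)=0$. Define
$$I_k=\mathbb E\Big\{\mathbb E\Big(\sum_{i=1}^k\ell_i\,\Big|\,D_1,\ldots,D_k\Big)\Big\}^2,\qquad J_k=\mathbb E\{\mathbb E(\ell_1|D_1,\ldots,D_k)\}^2 .$$
When $\ell$ is a score function, $I_k$ is the Fisher information of the sample after the nuisance parameter $\theta$ has been integrated out. The number $J_k$ measures how well the score of one observation can be predicted.

**Theorem 1** *For every $n\ge1$,*
$$\sum_{k=1}^n\frac{I_k}{k}\le nJ_n\qquad\text{and}\qquad I_n\le3nJ_{2n}.$$

The first inequality is an equality when $\theta$ is constant. The Cauchy–Schwarz inequality alone would give only $I_n\le n^2J_n$. We gain a factor $n$ by bounding the covariance of two predicted scores by an increment of $J_k$, and then summing over $k$. The first step resembles the analysis of leave-one-out estimates by Rogers and Wagner (1978). The second resembles the averaging argument of Montanari (2008).

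*Proof* Fix $k\ge2$ and put $a_i=\mathbb E(\ell_i|D_1,\ldots,D_k)$. Let $D_{-j}$ denote the sample without $D_j$, and put
$$a_1'=\mathbb E(\ell_1|D_{-2}),\qquad a_2'=\mathbb E(\ell_2|D_{-1}).$$
Since $\mathbb E(\ell_2|\theta,D_{-2})=0$, we have $\mathbb E(a_2|D_{-2})=0$. Hence $\mathbb Ea_1'a_2=0$, and likewise $\mathbb Ea_1a_2'=0$.

By exchangeability, $a_1'$ and $a_2'$ are the same function of $(D_1,D_3,\ldots,D_k)$ and of $(D_2,D_3,\ldots,D_k)$, respectively. They are thus i.i.d. given $(\theta,D_3,\ldots,D_k)$, and so $\mathbb Ea_1'a_2'\ge0$. Also, $a_i'$ is a conditional expectation of $a_i$, so $\mathbb E(a_i-a_i')^2=J_k-J_{k-1}$. Consequently
$$\mathbb Ea_1a_2=\mathbb E(a_1-a_1')(a_2-a_2')-\mathbb Ea_1'a_2'\le J_k-J_{k-1}.$$
As $I_k=kJ_k+k(k-1)\mathbb Ea_1a_2$, we obtain
$$I_k/k\le kJ_k-(k-1)J_{k-1}.$$
Together with $I_1=J_1$, this sums to the first assertion.

Conditioning $\mathbb E(\sum_{i\le k+1}\ell_i|D_1,\ldots,D_{k+1})$ on $D_1,\ldots,D_k$ gives the corresponding variable for $k$ observations. Therefore $I_k\le I_{k+1}$, and
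$$I_n\log2\le\sum_{k=n}^{2n}I_k/k\le2nJ_{2n}.\qquad\square$$

To apply the theorem, let $f_t(\cdot\,;\theta)$ be positive densities of $D=(X,S)$ with respect to a measure $\nu$, all belonging to the model. Here $t$ runs over an interval of length $l$, and $\theta$ has a finitely supported prior that does not depend on $t$. Assume that $\alpha=t$ throughout, or that $\alpha=1-t$ throughout. Assume also that $f_t$ is continuously differentiable in $t$, with $\int\dot f_t\,d\nu=0$ and $\int\dot f_t^2/f_t\,d\nu<\infty$. For $\ell=\dot f_t/f_t$, Bayes' formula gives
$$J_{2n}(t)=\mathbb E\int\frac{\langle\dot f_t(z;\theta)\rangle^2}{\langle f_t(z;\theta)\rangle}\,d\nu(z),\tag{1}$$
where $\langle\cdot\rangle$ is the posterior mean over $\theta$ given $2n-1$ observations from $f_t$.

**Lemma 1** *If $J_{2n}(t)\le J$ for all $t$, then $R_n\ge\frac12\min\{l,(4nJ)^{-1/2}\}$.*

*Proof* Let $Q_t$ be the density of $n$ observations, averaged over $\theta$. Its score is $\mathbb E(\sum\ell_i|D_1,\ldots,D_n)$, so Theorem 1 gives $\int|\dot Q_t|\le\sqrt{3nJ}$. Take two values of $t$ at distance $d=\min\{l,(4nJ)^{-1/2}\}$. The total variation distance between their mixtures is at most $d\sqrt{3nJ}/2<1/2$. An estimator with error below $d/2$ with probability $3/4$ under both would force this distance to be at least $1/2$. □

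## 4 Estimating the class prior from a weak score

In this section $v$ is a fixed unit vector. Later it will be learned from an independent block.

### 4.1 Classes with equal covariances

**Lemma 2** *In model EC there is an estimator, using only the scores $v^TX$ and $v^TX^+$ of one block, such that with probability at least $0.95$*
$$|\hat\alpha-\alpha|\le\frac{C}{\sqrt m\,(v^T\delta)^2}.$$

*Proof* Put $d=v^T\delta$. The law of total variance gives
$$A:=d^2+\mathrm{Var}(v^TX)-\mathrm{Var}(v^TX^+)=\frac{d^2}{1-\alpha}.\tag{2}$$
Form $\hat d$ and $\hat A$ from sample means and variances, and let $\hat\alpha$ be $1-\hat d^2/\hat A$ truncated to $[0,1]$. Fourth central moments are bounded by $C$. Hence, with probability $0.95$, both $|\hat d^2-d^2|$ and $|\hat A-A|$ are at most $e=C/\sqrt m$. If $d^2\ge2e$, then $\hat A\ge d^2/2$ and
$$|\hat\alpha-\alpha|\le|\hat d^2-(1-\alpha)\hat A|/\hat A\le4e/d^2.$$
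Otherwise $4e/d^2>1$ and the bound is trivial. □

### 4.2 Normal features

**Lemma 3** *Let $X$ be normal with unknown mean and covariance. Let $P(Y=1|X)=\sigma(\beta_0+\beta^TX)$, where $\beta_0+\beta^TX\sim N(b,\rho^2)$, $|b|\le B$ and $\rho\in[1/B,B]$. Suppose that $|\mathrm{corr}(v^TX,\beta^TX)|\ge r$ for a known $r>0$. Then the scores of one block yield an estimator with $|\hat\alpha-\alpha|\le C_r/\sqrt m$ with probability at least $0.95$, where $C_r$ depends only on $B$ and $r$.*

Given the score, the posterior is a logistic curve smoothed by a normal kernel. The amount of smoothing can be estimated together with the other parameters.

We use a standard consequence of compactness. An injective $C^1$ map with injective differential, from a finite disjoint union of compact boxes into a Hilbert space, has a Lipschitz inverse. Indeed, a sequence of pairs violating the Lipschitz bound would accumulate either at two points with the same image or at a null direction of the differential.

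*Proof* Let $T$ be the standardised score. Then $\beta_0+\beta^TX=b+aT+\sqrt\tau Z$ with $Z$ independent of $T$. The parameter $\vartheta=(b,a,\tau)$ lies in the two boxes given by $|b|\le B$, $r/B\le|a|\le B$ and $0\le\tau\le B^2$. Put
$$h_\vartheta(x)=\mathbb E\sigma(b+ax+\sqrt\tau Z),\quad \alpha(\vartheta)=\int h_\vartheta\,d\gamma,\quad F_\vartheta(x)=\frac1{\alpha(\vartheta)}\int_{-\infty}^xh_\vartheta\,d\gamma .$$
Then $F_\vartheta$ is the distribution function of $T$ among positives. The maps $\vartheta\mapsto\alpha(\vartheta)$ and $\vartheta\mapsto F_\vartheta\in L^2(\gamma)$ are $C^1$. This includes $\tau=0$, because $\partial_\tau h=\frac12\partial_b^2h$.

*Injectivity.* The function $F_\vartheta$ determines $h_\vartheta/\alpha$, whose direction of monotonicity is the sign of $a$. By symmetry let $a>0$. Since $h_\vartheta(+\infty)=1$, both $\alpha$ and $h_\vartheta$ are determined. Now $h_\vartheta$ is the distribution function of $(L-\sqrt\tau Z-b)/a$, where $L$ is standard logistic and independent of $Z$. The logarithm of its characteristic function is
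$$-i\omega\frac ba-\frac{\omega^2}2\frac{\tau}{a^2}+\log\frac{\pi\omega/a}{\sinh(\pi\omega/a)}.\tag{3}$$
The last term equals $-\pi\omega/a+O(\log\omega)$ as $\omega\to\infty$. Hence (3) determines $b/a$, $\tau/a^2$ and $1/a$.

*Injectivity of the differential.* Suppose that a directional derivative $\dot F$ vanishes. Then $\dot h=(\dot\alpha/\alpha)h$. As $\dot h(+\infty)=0$, we get $\dot\alpha=0$ and $\dot h=0$. The functions $h'$ and $\dot h'$ have exponential tails, locally uniformly in $\vartheta$, so the derivative of (3) also vanishes. This derivative is a linear combination of $i\omega$, $\omega^2$ and $a-\pi\omega\coth(\pi\omega/a)$, which are linearly independent. The derivatives of $b/a$, $\tau/a^2$ and $1/a$ are therefore zero, and $\dot\vartheta=0$.

*Estimation.* Standardise the scores by the sample mean and standard deviation of the $m$ values $v^TX$. Let $\hat F$ be the empirical distribution function of the standardised positive scores. The empirical distribution function has uniform error $O_P(m^{-1/2})$. Since $F_\vartheta$ has a bounded density, the estimated standardisation adds an error $O_P(m^{-1/2})(1+|x|)$ at $x$. Thus $\|\hat F-F_\vartheta\|_{L^2(\gamma)}\le C/\sqrt m$ with probability $0.95$.

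Let $\hat\vartheta$ minimise $\|\hat F-F_{\hat\vartheta}\|_{L^2(\gamma)}$ over the boxes. The Lipschitz inverse gives $|\hat\vartheta-\vartheta|\le C_r/\sqrt m$, and we take $\hat\alpha=\alpha(\hat\vartheta)$. □

**Remark 1** By Lemma 1 of Łazęcka et al. (2021), the Elkan–Noto estimator of $c$ based on a calibrated score $T$ has the limit $c\,\mathbb EP^2(Y=1|T)/\alpha$. For a weak score this is close to $c\alpha$, so the implied prior is close to 1 whatever the truth. In Lemmas 2 and 3 a weak score increases the variance but causes no asymptotic bias.

## 5 Minimax error under an arbitrary constraint

### 5.1 Normal classes

We measure learnability in the simplest experiment available, a single observation
$$y=\sqrt\lambda\,\delta+G,\qquad\delta\in\Delta.\tag{4}$$
Up to scaling, this is the difference between two class means in a sample of size of order $\lambda$. Let
$$q_\Delta(\lambda)=\sup\big\{q:\ \text{some unit vector }v=v(y)\text{ has }P_\delta\{(v^T\delta)^2\ge q\}\ge0.9\text{ for all }\delta\in\Delta\big\}.$$
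Since $v$ may be randomised, $q_\Delta$ is non-decreasing. The score $v^TX$, suitably signed, has area $\Phi(|v^T\beta|/\sqrt2)$ under the ROC curve, where $\Phi$ is the normal distribution function. So $q_\Delta$ is of the order of the best attainable $(\mathrm{AUC}-1/2)^2$. Put
$$e_\Delta(\lambda)=\min\Big\{1,\frac1{\sqrt\lambda\,q_\Delta(\lambda)}\Big\}.$$

**Theorem 2** *There is a constant $K$, depending only on $B$, such that in model NC, for all $n$, $p$ and $\Delta$,*
$$K^{-1}e_\Delta(Kn)\le R_n\le K\,e_\Delta(n/K).$$
*In particular, for $\varepsilon<1/K$,*
$$n^*(\varepsilon)\asymp\inf\{\lambda:\sqrt\lambda\,q_\Delta(\lambda)\ge1/\varepsilon\}.$$

The upper bound is attained by learning a score and applying Lemma 2. The lower bound says that an accurate estimator of $\alpha$ can exist only if such a score can be learned. Theorem 1 will show that under every prior something must be learnable about $\delta\delta^T$ on average. An average can be carried by rare samples, and $\delta\delta^T$ is not a linear score. The next lemma deals with both difficulties.

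For a finitely supported prior $\pi$ on $\Delta$, and $y$ as in (4), let
$$w_\pi(\lambda)=\mathbb E\|\mathbb E(\delta\delta^T|y)\|_F^2,\qquad w(\lambda)=\inf_\pi w_\pi(\lambda)\le B^4 .$$

**Lemma 4** *If $\lambda w(\lambda)\ge4000B^2$, then $q_\Delta(5\lambda)\ge\sqrt{w(\lambda)}/180$.*

The proof uses three known results.

- **Minimax theorem** (Fan 1953). Let a real function be concave and upper semicontinuous in its first argument, on a compact convex set, and affine in its second argument, on a convex set. Then the maximum over the first argument and the infimum over the second can be interchanged.
- **Monotonicity of the square root** (Bhatia 1997, Chapter V). For positive semi-definite matrices, $N^2\preceq A$ implies $N\preceq A^{1/2}$.
- **Reverse hypercontractivity** (Borell 1982; see also Mossel et al. 2013). Let $\mathcal Tf(x)=\mathbb Ef(x/2+\sqrt3G/2)$. For exponents $-1$ and $1/2$, the inequality states that for $f\ge0$,
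$$\mathbb E\{1/\mathcal Tf(G)\}\le\{\mathbb Ef^{1/2}(G)\}^{-2}.\tag{5}$$

*Proof of Lemma 4* Write $w=w(\lambda)$.

*Step 1: one matrix estimator for all $\delta$.* Let $\mathcal M$ be the set of measurable functions $M(y)$ with positive semi-definite values and $\|M\|_F\le B^2$. It is convex and weakly compact in $L^2(\gamma)$. The functional
$$\Psi(M,\delta)=\mathbb E_\delta\{2\delta^TM(y)\delta-\|M(y)\|_F^2\}$$
is concave and norm continuous on $\mathcal M$, hence weakly upper semicontinuous. Its average over $\pi$ is maximised by $M=\mathbb E(\delta\delta^T|y)$, and the maximum is $w_\pi(\lambda)$. By the minimax theorem, some $M\in\mathcal M$ satisfies $\Psi(M,\delta)\ge w$ for all $\delta\in\Delta$.

Fix $\delta$, and put $F(x)=\delta^TM(\sqrt\lambda\delta+x)\delta$ and $H(x)=\|M(\sqrt\lambda\delta+x)\|_F^2$. Then $\mathbb EF(G)>0$ and
$$\frac{\{\mathbb EF(G)\}^2}{\mathbb EH(G)}\ge2\mathbb EF(G)-\mathbb EH(G)\ge w.\tag{6}$$

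*Step 2: from the mean to high probability.* By sufficiency, an observation (4) with parameter $5\lambda$ can be randomised into two independent observations
$$y_1=2\sqrt\lambda\,\delta+G_1,\qquad y_2=\sqrt\lambda\,\delta+G_2.$$
Let $M'=M(y_1/2+\sqrt3G'/2)$, where $G'$ is an independent standard normal vector. Let $\mathbb E'$ integrate over $G'$ only. Define
$$A=\mathbb E'(M'^2),\qquad \tilde M=A^{1/2}/(\mathrm{tr}A)^{1/2}.$$
These matrices are functions of $y_1$ alone. We have $\mathrm{tr}A=\mathcal TH(G_1)>0$ and $\|\tilde M\|_F=1$.

Put $\xi=\delta^TM'\delta/\{\mathcal T(F^2)(G_1)\}^{1/2}$, so that $\xi\ge0$ and $\mathbb E'\xi^2=1$. Put $N=\mathbb E'(\xi M')$. By the Cauchy–Schwarz inequality, $|Nx|^2\le\mathbb E'|M'x|^2=x^TAx$ for every $x$. Hence $N\preceq A^{1/2}$, and
$$\delta^TA^{1/2}\delta\ge\delta^TN\delta=\{\mathcal T(F^2)(G_1)\}^{1/2}.$$
Let $\eta=\delta^T\tilde M\delta$. The Cauchy–Schwarz inequality, followed by (5) and (6), yields
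$$\mathbb E\frac1\eta\le\{\mathbb E\,\mathcal TH(G_1)\}^{1/2}\Big\{\mathbb E\frac1{\mathcal T(F^2)(G_1)}\Big\}^{1/2}\le\frac{\{\mathbb EH(G)\}^{1/2}}{\mathbb EF(G)}\le\frac1{\sqrt w}.$$
Thus $\eta\ge\sqrt w/20$ with probability at least $0.95$. On this event $\lambda\eta\ge\lambda w/(20B^2)\ge200$.

*Step 3: a linear score.* Take $v=\tilde My_2/|\tilde My_2|$. Since $0\preceq\tilde M\preceq I$, we have $|\tilde M\delta|^2\le\eta$. Given $y_1$, Markov's inequality shows that with probability at least $0.96$ both $(\delta^T\tilde MG_2)^2\le50\eta$ and $|\tilde MG_2|^2\le50$. On these events
$$\delta^T\tilde My_2\ge\sqrt\lambda\,\eta-\sqrt{50\eta}\ge\tfrac12\sqrt\lambda\,\eta,\qquad|\tilde My_2|\le\sqrt{\lambda\eta}+\sqrt{50}\le\tfrac32\sqrt{\lambda\eta}.$$
Therefore $(v^T\delta)^2\ge\eta/9\ge\sqrt w/180$ with probability at least $0.91$. □

*Proof of Theorem 2* We begin with the lower bound. We vary $\alpha$ while keeping $P(S=1)$ and $\delta$ fixed. For $t\in[1/4,1/2]$ take
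$$\alpha=1-t,\qquad c=1/(4\alpha),\qquad\mu=0,\qquad\beta=\delta/t,\qquad\delta\sim\pi.$$
Let $\nu$ be the product of $\gamma$ and the counting measure. The densities are $f_t(x,1;\delta)=1/4$ and $f_t(x,0;\delta)=3/4+g_{t,\delta}(x)$, where
$$g_{t,\delta}(x)=t\big\{\exp\big(-\delta^Tx/t-|\delta|^2/(2t^2)\big)-1\big\}.$$
Both are at least $1/4$. A normal integral gives
$$\int g_{t,\delta}\,g_{t',\delta'}\,d\gamma=tt'\big(e^{\delta^T\delta'/(tt')}-1\big)=\sum_{k\ge1}\frac{(\delta^T\delta')^k}{k!\,(tt')^{k-1}}.$$
Differentiation in $t$ and $t'$ removes the term $k=1$, so
$$\int\dot g_{t,\delta}\,\dot g_{t,\delta'}\,d\gamma=\sum_{k\ge2}\frac{(k-1)^2(\delta^T\delta')^k}{k!\,t^{2k}}\le C(\delta^T\delta')^2.$$
Average this over two independent posterior draws $\delta,\delta'$ and use (1). We obtain
$$J_{2n}(t)\le C\,\mathbb E\|\langle\delta\delta^T\rangle\|_F^2.$$

For fixed $t$, one observation can be generated from a vector $V\sim N(\delta/t,I)$ without knowing $\delta$. We draw $(Y,S)$, set $X=-V$ if $Y=0$, and draw $X$ from $\gamma$ otherwise. By sufficiency, $2n-1$ observations can therefore be generated from (4) with $\lambda=32n$. Jensen's inequality gives $J_{2n}(t)\le Cw_\pi(32n)$, and Lemma 1 gives
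$$R_n\ge\kappa\{1+n\,w_\pi(32n)\}^{-1/2}\quad\text{for every }\pi.\tag{7}$$
So (7) also holds with $w$ in place of $w_\pi$. If $32n\,w(32n)<4000B^2$, then $R_n\ge\kappa$. Otherwise Lemma 4 gives $w(32n)\le Cq_\Delta^2(160n)$. In both cases $R_n\ge\kappa e_\Delta(160n)$.

For the upper bound we may assume $n\ge C$, since $q_\Delta\le B^2$ and $R_n\le1$. Let $t=1-\alpha$, and let $\bar t$ be the fraction of negatives among the $m$ copies of $X$ in the first block. Given $\bar t$, the difference of the block means $\hat\delta=\bar X^+-\bar X$ has law $N((\bar t/t)\delta,2I/m)$. For $\lambda=m/L$ with $L\ge2$, put
$$y=\sqrt\lambda\,\hat\delta+(1-2/L)^{1/2}G.$$
Its total variation distance from (4) is at most
$$\sqrt\lambda\,|\delta|\,\mathbb E|\bar t/t-1|\le B^2/\sqrt L,$$
which equals $0.01$ for $L=10^4B^4$. With probability at least $0.89$ we thus obtain a unit vector with $(v^T\delta)^2\ge q_\Delta(\lambda)/2$. Lemma 2, applied to the second block, gives $R_n\le Ce_\Delta(m/L)$.

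The formula for $n^*$ follows from the two bounds, because multiplying $\lambda$ by $K^2$ multiplies $\sqrt\lambda\,q_\Delta(\lambda)$ by at least $K$. □

**Remark 2** Theorem 2 needs no convexity, symmetry or lower bound on $|\delta|$. If $\Delta$ is a single point, then $q_\Delta=|\delta|^2$. The error is then of order $\min\{1,1/(\sqrt n|\delta|^2)\}$, in agreement with Gadat et al. (2020). In general, only the learnable part of the separation counts.

### 5.2 Normal features

For $0<r<1$, let $\mathcal N_U(r)$ be the largest size of a subset of $U$ whose distinct elements satisfy $|u^Tv|<r$. This number is finite.

**Theorem 3** *Consider model NF, and let $0<r<1$.*

*(i) For every $n$,*
$$R_n\ge\kappa\big\{1+nc_0\big(r^2+e^{Cnc_0}/\mathcal N_U(r)\big)\big\}^{-1/2}.$$

*(ii) Suppose that $nc_0\ge Cr^{-2}\log(2\mathcal N_U(r))$. Then some unit vector estimator satisfies $|v^Tu|\ge r/2$ with probability at least $0.9$ throughout the model, and $R_n\le C_r(nc_0)^{-1/2}$.*

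*(iii) Consider a sequence of NF models indexed by $j$, with the same $B$ and with $p$, $U$, $c_0$ depending arbitrarily on $j$. The following statements are equivalent, each being understood to hold for some constant $L>1$ and all large $j$.*

- *(a) $R_n\le L/\sqrt j$ for $n=\lceil Lj/c_0\rceil$.*
- *(b) From $\lceil Lj/c_0\rceil$ observations one can compute a unit vector with $|v^Tu|\ge1/L$, with probability at least $0.9$ throughout the model.*
- *(c) $\log\mathcal N_U(1/L)\le Lj$.*

Thus the parametric rate does not require a consistent estimate of the direction. It requires a correlation that stays away from zero, and nothing less will do.

For the lower bound, consider families of laws $(Q_u)$ with positive densities satisfying
$$\int\frac{(dQ_u)^2}{dQ_v}\le\exp(\lambda|u-v|^2)\quad\text{for all }u,v.\tag{8}$$
Let $\pi$ be a finitely supported prior on unit vectors, and let $u,u'$ be two independent draws from the posterior. Define $W_\pi(\lambda)$ as the supremum over these families of
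$$\mathbb E(u^Tu')^2=\mathbb E\|\langle uu^T\rangle\|_F^2.$$

**Lemma 5** *In model NF, for every finitely supported prior $\pi$ on $U$,*
$$R_n\ge\kappa\{1+nc_0W_\pi(Cnc_0)\}^{-1/2}.$$

*Proof* Put
$$g(z)=\sigma(b+\rho z)/\alpha,\qquad\alpha=\mathbb E\sigma(b+\rho Z),\qquad d_1=\mathbb EZg(Z).\tag{9}$$
At $(b,\rho)=(0,1)$ we have $\alpha=1/2$, $\partial_b\alpha>0$, $\partial_\rho\alpha=0$ and $\partial_\rho d_1>0$. By the inverse function theorem, there is a smooth curve $(b_t,\rho_t)$, $t\in[1/2,1/2+\kappa]$, along which $\alpha=t$ and $d_1$ is constant. Take $c=c_0/t\in[c_0,1/2]$. With $\nu$ as before,
$$f_t(x,1;u)=c_0g_t(u^Tx),\qquad f_t(x,0;u)=1-c_0g_t(u^Tx)\ge1/2.$$
Along the curve, $\mathbb E\dot g(Z)=0$ and $\mathbb E\dot g'(Z)=\mathbb EZ\dot g(Z)=0$. Moreover, $|g'|$, $|\dot g''|$ and $\mathbb Eg^{-2}(Z)$ are bounded by $C$.

Fix the $2n-1$ observations in (1), and let $a(x)=\langle\dot g(u^Tx)\rangle$. Both $a$ and $\nabla a$ have mean zero under $\gamma$. For every $x$,
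$$\|\nabla^2a(x)\|_F^2=\big\langle\dot g''(u^Tx)\,\dot g''(u'^Tx)\,(u^Tu')^2\big\rangle\le C\langle(u^Tu')^2\rangle .$$
The Gaussian Poincaré inequality in $L^4$ (Pisier 1986) states that
$$\mathbb E|h(G)-\mathbb Eh(G)|^4\le C\,\mathbb E\|\nabla h(G)\|_F^4$$
for smooth vector-valued $h$, with a universal constant. Applying it to $a$ and to $\nabla a$ gives $\|a\|_{L^4(\gamma)}^2\le C\langle(u^Tu')^2\rangle$.

By Jensen's inequality, $1/\langle g(u^Tx)\rangle\le\langle1/g(u^Tx)\rangle$, and the right side has $L^2(\gamma)$ norm at most $C$. Hence (1) and the Cauchy–Schwarz inequality give
$$J_{2n}(t)\le\mathbb E\int a^2(x)\Big\{\frac{c_0}{\langle g(u^Tx)\rangle}+2c_0^2\Big\}d\gamma(x)\le Cc_0\,\mathbb E(u^Tu')^2.$$

The $\chi^2$ divergence between single observations with directions $u$ and $v$ is at most
$$\int\{g(u^Tx)-g(v^Tx)\}^2\Big\{\frac{c_0}{g(v^Tx)}+2c_0^2\Big\}d\gamma(x)\le Cc_0|u-v|^2.$$
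So $2n-1$ observations satisfy (8) with $\lambda=Cnc_0$. Lemma 1 completes the proof. □

**Lemma 6** *Let $\theta$ be uniform on $k$ values, and suppose that $\int(dQ_i)^2/dQ_j\le e^h$ for all values $i,j$. Then two independent posterior draws coincide with probability at most $e^h/k$.*

*Proof* With $\bar Q=k^{-1}\sum_jQ_j$, the probability equals $k^{-2}\sum_i\int(dQ_i)^2/d\bar Q$. By convexity of $x\mapsto1/x$, each integral is at most $e^h$. □

We call a random vector $\xi$ *standard noise* if $P(|v^T\xi|>x)\le2e^{-x^2/2}$ for all unit $v$ and all $x>0$. In model NF, the vector $X^+$ has density $g(u^Tx)\le C$ with respect to $\gamma$, and so it is sub-Gaussian. Its mean is $d_1u$, where $d_1=\mathbb Eg'(Z)\ge\kappa$. This proportionality is the familiar property of normal designs (Li and Duan 1989). A suitable multiple of the first block's mean therefore has the form
$$y=au+\xi,\qquad a\ge\sqrt\lambda,\qquad\xi\text{ standard noise},\tag{10}$$
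with a known $\lambda\asymp m$.

*Proof of Theorem 3* Let $V\subseteq U$ be a set attaining $\mathcal N=\mathcal N_U(r)$.

(i) Let $\pi$ be uniform on $V$. Two posterior draws either coincide or satisfy $(u^Tu')^2<r^2$. By (8) and Lemma 6, $W_\pi(\lambda)\le r^2+e^{4\lambda}/\mathcal N$. Now apply Lemma 5.

(ii) By maximality, every $u\in U$ has $|u^Tv|\ge r$ for some $v\in V$. With probability at least $0.99$,
$$\max_{v\in V}|v^T\xi|\le\sqrt{2\log(200\mathcal N)}\le ar/4.$$
On this event, the maximiser of $|v^Ty|$ over $V$ satisfies $|v^Tu|\ge r/2$. Apply Lemma 3 to the second block.

(iii) Part (ii) shows that (c) implies (b). Lemma 3, applied to an additional sample, shows that (b) implies (a). If (a) holds, then (i) gives
$$r^2+e^{CLj}/\mathcal N_U(r)\ge\kappa/L^3$$
for all large $j$ and all $r$. Choosing $r^2=\kappa/(2L^3)$ gives (c) with a larger constant. □

## 6 Sparse models

For $1\le s\le p$ and $0<\varepsilon\le1$, define
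$$\psi(s,p,\varepsilon)=\frac1{\varepsilon^2}+s\log\Big(1+\frac{(p/\varepsilon)^{2/3}}s\Big).$$
A vector is $s$-sparse if it has at most $s$ non-zero coordinates.

**Theorem 4** *There is $\varepsilon_0>0$, depending only on $B$, such that the following holds for all $\varepsilon\le\varepsilon_0$ and $1\le s\le p$.*

*(i) Let $0<\rho\le1$, and let $\Delta$ consist of the $s$-sparse vectors with $\rho\le|\delta|\le B$. In both model NC and model EC,*
$$n^*(\varepsilon)\asymp\rho^{-2}\,\psi(s,p,\rho\varepsilon).$$

*(ii) Let $U$ consist of the $s$-sparse unit vectors. In model NF,*
$$n^*(\varepsilon)\asymp c_0^{-1}\,\psi(s,p,\varepsilon).$$

The estimators threshold a vector of sample means and then fit at most three parameters. They involve no optimisation in $p$ dimensions. In the next two lemmas we write $\psi=\psi(s,p,\varepsilon)$ and $\Lambda=(p/\varepsilon)^{2/3}\ge1$, and the constants are universal.

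**Lemma 7** *There is a finitely supported prior $\pi$ on the $s$-sparse unit vectors such that $\lambda\varepsilon^2W_\pi(\lambda)\le Cz$ whenever $\lambda\le z\psi$ and $z\le1/48$.*

*Proof* Let $k=\min(s,\lfloor\Lambda\rfloor)$. Take $k$ disjoint groups of $l=\lfloor p/k\rfloor\ge p/(2k)$ coordinates each. In every group choose one coordinate, uniformly and independently, and give it the value $k^{-1/2}$. Then $k\,u^Tu'$ counts the groups in which two draws agree.

The probability of agreement on a given set of groups is the expected sum of squared posterior probabilities of their choices. By Jensen's inequality, it can only increase if the choices in all other groups are revealed. Vectors that differ in at most two groups satisfy $|u-v|^2\le4/k$. By Lemma 6, the probability of agreement is thus at most $e^{4\lambda/k}/l$ for one group and $e^{4\lambda/k}/l^2$ for two. It follows that
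$$W_\pi(\lambda)\le e^{4\lambda/k}\Big(\frac2p+\frac{4k^2}{p^2}\Big).$$

If $\psi\le2/\varepsilon^2$, the claim follows from $W_\pi\le1$. Otherwise put $x=\Lambda/k\ge1$. We have $s\log(1+\Lambda/s)\le3k\log(1+x)$. This is trivial if $k=s$, and if $k<s$ the left side is at most $\Lambda\le2k$. Hence $\lambda/k\le6z\log(1+x)$. Since $k\varepsilon^2/p\le1/x$ and $k^3\varepsilon^2/p^2=x^{-3}$,
$$\lambda\varepsilon^2W_\pi(\lambda)\le6z\log(1+x)\,(1+x)^{1/2}\Big(\frac2x+\frac4{x^3}\Big)\le Cz.\qquad\square$$

The matching score is obtained by soft thresholding (Donoho and Johnstone 1994). The threshold may be low enough that most retained coordinates are noise.

**Lemma 8** *Assume (10), with an $s$-sparse unit vector $u$ and $\lambda\ge L\psi$, where $L\ge256$. Let $v$ be the normalised result of soft thresholding $y$ at level $\zeta=\frac14\sqrt{\lambda/s}$. With probability at least $0.99$,*
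$$(v^Tu)^2\ge\frac{\kappa\sqrt L}{\varepsilon\sqrt\lambda}.$$
*If in addition $\lambda\le L\sqrt p/\varepsilon$, then on the same event $(v^Tu)^2\ge\kappa$.*

*Proof* Let $\Gamma$ denote soft thresholding. Integration of the tail bound gives $\mathbb E|\Gamma(\xi)|^2\le4pe^{-\zeta^2/2}$. With probability at least $0.99$, we therefore have
$$|u^T\xi|\le4\le a/4,\qquad|\Gamma(\xi)|^2\le500\,pe^{-\lambda/(32s)}.$$
The map $\Gamma$ is 1-Lipschitz and moves each coordinate by at most $\zeta$. Hence
$$u^T\Gamma(y)\ge a-|u^T\xi|-\zeta\sqrt s\ge a/2,\qquad|\Gamma(y)|\le a+|\Gamma(\xi)|.$$
It follows that $(v^Tu)^2\ge\kappa\min(1,A)$, where $A=(\lambda/p)e^{\lambda/(32s)}$.

Put $x=\Lambda/s$. As $\lambda\ge Ls\log(1+x)$,
$$E:=\frac\lambda\Lambda\,e^{\lambda/(96s)}\ge L\,\frac{(1+x)\log(1+x)}x\ge L.$$
Consequently $\varepsilon\sqrt\lambda\,A\ge E^{3/2}\ge\sqrt L$. Since also $\varepsilon\sqrt\lambda\ge\sqrt L$, the first claim follows. For the second, $A=E^3p/(\varepsilon\lambda)^2\ge1$ when $\lambda\le L\sqrt p/\varepsilon$. □

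*Proof of Theorem 4*

*Lower bounds.* For (ii), combine Lemmas 5 and 7. If $nc_0\le z\psi(s,p,\varepsilon)$ for a small constant $z$, then
$$R_n\ge\kappa(1+Cz/\varepsilon^2)^{-1/2}.$$
This exceeds $\varepsilon$ when $z$ and $\varepsilon_0$ are small enough.

For (i), it suffices to treat NC. Let $\delta=\rho u$, where $u$ has the prior $\pi$ of Lemma 7 for accuracy $\rho\varepsilon$. Experiment (4) with parameter $32n$ satisfies (8) with $\lambda=32n\rho^2$. So (7) gives
$$R_n\ge\kappa\{1+n\rho^4W_\pi(32n\rho^2)\}^{-1/2}.$$
If $n\rho^2\le z\psi(s,p,\rho\varepsilon)$, the right side is again at least $\kappa(1+Cz/\varepsilon^2)^{-1/2}>\varepsilon$.

*Upper bound in (i).* It suffices to treat EC. The class means differ by at most $B^2$, so the centred vectors $X$ and $X^+$ are sub-Gaussian with constant $C$. A multiple of $\bar X^+-\bar X$ therefore has the form (10), with $u=\delta/|\delta|$ and $\lambda\asymp m\rho^2$. If $\lambda\ge L\psi(s,p,\rho\varepsilon)$, Lemma 8 gives
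$$(v^T\delta)^2\ge\kappa\sqrt L/(\varepsilon\sqrt m).$$
By Lemma 2, applied to the second block, the error is at most $C\varepsilon/\sqrt L$. This is at most $\varepsilon$ for a large constant $L$.

*Upper bound in (ii).* Use (10) with $\lambda\asymp m$ and $\lambda\ge L\psi$, and let $v$ be given by Lemma 8. If $\lambda\le L\sqrt p/\varepsilon$, then $|v^Tu|\ge\kappa$. Lemma 3 gives an error of at most $C/\sqrt m\le C\varepsilon/\sqrt L$.

Suppose now that $\lambda>L\sqrt p/\varepsilon$. With $g$ and $d_1$ as in (9), put $d_2=\mathbb E(Z^2-1)g(Z)$ and $r=v^Tu$. Then
$$\mathbb Ev^TX^+=d_1r,\qquad\mathbb E(v^TX^+)^2-1=d_2r^2 .$$
The unknown $r$ cancels in the ratio of the second expression to the square of the first. As in Lemma 2, the second block estimates $d_2/d_1^2$ with error at most $C/(\sqrt m\,r^2)\le C\varepsilon/\sqrt L$, with probability $0.95$.

The inner product of the positive means of the second and third blocks has expectation $d_1^2$. Its variance is at most $C(1/m+p/m^2)\le C\varepsilon^2/L$. Since $d_1\ge\kappa$, we obtain $(d_1,d_2)$ to within $C\varepsilon/\sqrt L$ with probability at least $0.85$.

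It remains to show that $(b,\rho)\mapsto(d_1,d_2)$ has a Lipschitz inverse. We use a sign-change argument (Karlin and Studden 1966). A continuous function with at most two zeros cannot be orthogonal to $1,z,z^2$ in $L^2(\gamma)$, because some polynomial of degree at most two has the same sign almost everywhere.

If two parameter values give the same $(d_1,d_2)$, then $g-\tilde g$ is orthogonal to $1,z,z^2$. Its zeros are those of
$$1/g-1/\tilde g=\alpha-\tilde\alpha+\alpha e^{-b-\rho z}-\tilde\alpha e^{-\tilde b-\tilde\rho z}.$$
By Rolle's theorem, this function has at most two zeros unless it vanishes identically. So it vanishes identically, and the parameter values are equal.

Similarly, a null direction of the differential makes $\dot g$ orthogonal to $1,z,z^2$. The function
$$-\dot g/g^2=\dot\alpha+(\dot\alpha-\alpha\dot b-\alpha\dot\rho z)e^{-b-\rho z}$$
has at most two zeros unless $\dot\alpha=\dot b=\dot\rho=0$. Hence the differential is injective.

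The compactness fact of Sect. 4.2 now applies. Fitting $(b,\rho)$ to the estimated $(d_1,d_2)$ by least squares yields $\alpha$ to within $C\varepsilon/\sqrt L\le\varepsilon$. □

**Remark 3** For fixed accuracy and signal strength, sparsity helps only when $s$ is below order $p^{2/3}$. For a quadratic functional of a sparse normal mean, the corresponding boundary is $p^{1/2}$ (Collier et al. 2017). Putting $\varepsilon\asymp(nc_0)^{-1/2}$ in part (ii) shows that the parametric rate begins when $nc_0$ is of order $s\log(ep/s)$.

**Remark 4** That sample size also suffices for the parametric rate when the law of the normal features is unknown. Take the setting of Lemma 3, with $s$-sparse $\beta$ and a covariance matrix $\Sigma$ whose eigenvalues lie in $[1/B,B]$. Stein's identity gives $\delta=k\Sigma\beta$ with $\kappa\le k\le1$.

Let $v$ maximise $v^T\hat\delta$ over $s$-sparse unit vectors, which amounts to keeping the $s$ coordinates of $\hat\delta$ that are largest in absolute value. A union bound over supports and nets shows that, with probability $0.99$,
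$$v^T\delta\ge\beta^T\delta/|\beta|-C\sqrt{s\log(ep/s)/m}\ge\kappa$$
once $m\ge Cs\log(ep/s)$. The correlation in Lemma 3 is then at least $\kappa$, and the error is at most $C/\sqrt m$. The condition $s=o(\sqrt n/\log p)$ used for debiased lasso estimators (van de Geer et al. 2014) is not needed.

## 7 Conclusions and future work

For normal classes with identity covariance, the minimax error of class prior estimation is determined by the best learnable linear score, whatever bounded set constrains the mean shift. Training a classifier and reading the prior from its scores loses only constants, provided the second step accounts for the weakness of the classifier. For logistic regression with standard normal features and a signal of constant order, weak learnability is equivalent to the parametric rate. In both models we found the sparse sample complexity, which addresses the case $p>n$ raised by Łazęcka et al. (2021).

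Several questions remain. For a general set $U$ in model NF, we have characterised the parametric rate but not the slower rates. The score in Theorem 2 need not be computable in polynomial time for a general $\Delta$, and the threshold in Lemma 8 uses $s$. We have not optimised the constants or examined the estimators numerically. Finally, Theorem 1 uses no normality, so it may also give lower bounds for other feature distributions and for labelling that depends on the features.
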